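# Two Members Are Nearly Enough: Bounded Memory Optimisation from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Congregational algorithms for online global optimisation keep a few parameter estimates, compare their costs, and restart the losers. This paper bounds the data that any other algorithm with limited memory could save. The inputs are independent, and their distribution is one of $M$ known distributions whose likelihood ratios are at most $B$. The cost is bounded but otherwise arbitrary. Computation and program size are not counted.

Suppose that some algorithm finds an $\varepsilon$-optimal parameter using $T$ inputs, $S$ bits of memory and $p$ passes. It is shown that it can be replaced by a one pass algorithm which stores only an incumbent, a challenger and a few counters. The replacement is $(\varepsilon+\varepsilon')$-optimal after
$$(T+\varepsilon'^{-2})\,2^{O\left(\sqrt{(pS+\log T+\log B)\log B}\right)}$$
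inputs, up to factors polylogarithmic in $M$ and $1/\varepsilon'$. The dependence of the exponent on $S$ and $B$ is of the best possible order. Within factors of the same form, the number of inputs needed to identify the distribution is the reciprocal of a squared maximal correlation.

## I. INTRODUCTION

Online learning algorithms are used when the data cannot all be stored. If the cost function has many local minima, the usual remedy is to restart the algorithm repeatedly and retain the best estimate found. The congregational gradient descent algorithm of Blackmore, Williamson, Mareels and Sethares [2], and its hasty refinement by Blackmore, Williamson and Mareels [1], do this with a small population of estimates. These papers show that a congregation of two members is within a factor of two of the best congregation size, as measured by expected computation. The comparison in [1] between hasty and fixed restarts, each optimally tuned, is reported there as inconclusive.

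A larger question lies behind that comparison. Could some quite different online algorithm, with the storage of several members, find the global minimum from much less data?

In this paper the question is answered for every finite family of input distributions with bounded likelihood ratios. We describe a Hasty Elimination (HE) algorithm which has the storage of two members. For fixed $B$, no algorithm with $S\ge\log T$ bits and $p$ passes improves on it by more than a factor $2^{O(\sqrt{pS})}$, apart from logarithmic factors and the data needed to compare costs. In particular, when $pS=o(\log^2T)$ this factor is $T^{o(1)}$. The HE algorithm is not a gradient method, and its rules may be very expensive to compute. The result concerns data and memory only.

Tradeoffs between data and memory were studied by Shamir [17] and by Steinhardt, Valiant and Wager [18]. Raz [14] proved that parity learning needs quadratic memory or exponentially many samples. This was extended to classes satisfying spectral or extractor conditions in [15], [13], [6], [3]. Those general bounds give a small power of the number of samples used by exhaustive search. Gonen, Lovett and Moshkovitz [8] characterised bounded memory learning by statistical queries, up to polynomial factors and in a range of parameters. A polynomial loss is too coarse here, because it cannot distinguish restarting from a method that needs the square root as much data.

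Dagan and Shamir [4] obtained bounds linear in the number of hypotheses, for pairwise uncorrelated families with polynomially weak signals. Multiple passes are treated in [7] and [12]. Recent preprints determine the memory needed for parity with many passes [9], the dependence of that memory on noise for one pass [10], and tradeoffs for parity at sample sizes approaching exhaustive search [11]. To our knowledge, no earlier result compares arbitrary bounded memory algorithms with a fixed small memory scheme, over all such families, without a polynomial loss.

Section II states the lower bound on which the comparison rests. The HE algorithm is defined in Section III, and the main theorem is proved in Section IV. Section V gives the basic estimate behind the lower bound, whose proof is completed in the appendix. Section VI shows that the exponent is of the right order, and that random restarts are nearly optimal for fitting a sinusoid.

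## II. NOTATION AND BOUNDED MEMORY THEORY

Logarithms are to base two, except for $\ln$. The letter $C$ denotes absolute constants. All functions of the input are assumed measurable, and $y_+=\max\{y,0\}$.

Let $\Theta$ be a finite set, and let $P_\theta$, $\theta\in\Theta$, be probability distributions on an input space $X$. Expectation under $P_\theta$ is written $E_\theta$, and $\mathbb P_\theta$ is the law of a sequence of independent inputs drawn from $P_\theta$. When a distribution $\mu$ on $\Theta$ is given, $\langle f\rangle=\sum_\theta\mu(\theta)f(\theta)$.

**Definition 1:** For positive integers $p,S,T$, a *$(p,S,T)$-algorithm* reads inputs $x_1,\dots,x_T$ in order, $p$ times. Its memory takes at most $2^S$ values and is updated in pass $j$ by
$$m^j_t=F^j_t(m^j_{t-1},x_t),\qquad m^{j+1}_0=m^j_T .$$
Its output is a function of $m^p_T$. The maps are arbitrary. They and $m^1_0$ may depend on a random seed, which is not counted as memory. Given $B\ge2$, put
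$$n=pS+\log T+\log B,\qquad R=2^{\sqrt{n\log B}}. \tag{1}$$

Note that
$$2\le B\le R\le 2^n,\qquad n\le R^2. \tag{2}$$

**Definition 2:** For nonempty $\Omega\subset\Theta$, let $P_\Omega=|\Omega|^{-1}\sum_{\theta\in\Omega}P_\theta$ and
$$\kappa(\Omega)=\sup\left\{\operatorname{Var}_{\theta\in\Omega}(E_\theta\psi):\int\psi^2\,dP_\Omega\le1\right\},$$
where $\theta$ is uniform on $\Omega$.

Thus $\kappa(\Omega)\in[0,1]$ is the squared maximal correlation [16] between $\theta$ and one input. Let $\mu$ be uniform on $\Omega$, let $P=P_\Omega$, and let $L_\theta=dP_\theta/dP$. Then $\kappa(\Omega)$ is the squared norm of the operator $\psi\mapsto(E_\theta\psi-\int\psi\,dP)_\theta$ from $L^2(P)$ to $L^2(\mu)$. Its adjoint is $f\mapsto\langle f(L-1)\rangle$. Hence, with $\kappa=\kappa(\Omega)$,
$$\int\langle f(L-1)\rangle^2\,dP\le\kappa\,\langle f^2\rangle\qquad\text{for all }f:\Theta\to\mathbb R. \tag{3}$$

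The following theorem says that, with substantially fewer than $1/\kappa$ inputs, an algorithm can only be successful if some fixed answer is already correct fairly often.

**Theorem 3:** Let $\mu$ be a distribution on $\Theta$ and $P$ a distribution on $X$. Assume that

*A1* each $P_\theta$ has a density $L_\theta\le B$ with respect to $P$, where $B\ge2$;

*A2* inequality (3) holds with $\kappa\le R^{-200}/T$.

To each possible output $a$ associate a set $G(a)\subset\Theta$. Then the output $\hat a$ of any $(p,S,T)$-algorithm satisfies
$$\big\langle\mathbb P_\theta\{\theta\in G(\hat a)\}\big\rangle\le R^{24}\sup_a\mu(G(a))+\tfrac16 .$$

The proof occupies Section V and the appendix. No attempt has been made to optimise the numerical exponents.

## III. THE HASTY ELIMINATION ALGORITHM

Let $A$ be any parameter set and $\phi:A\times X\to[0,1]$ an instantaneous cost. The aim is to minimise
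$$J_\theta(a)=E_\theta\,\phi(a,x)$$
without knowing $\theta$. Given $\varepsilon>0$, call $a$ *$\varepsilon$-optimal* if $J_\theta(a)\le\inf J_\theta+\varepsilon$. Let $G(a)$ be the set of $\theta$ for which this holds.

The algorithm maintains a set $\Omega\subset\Theta$ of distributions that remain to be dealt with. Call $\Omega$ *flat* if $\kappa(\Omega)\le\gamma$.

If $\Omega$ is not flat, a running average of one statistic is used to discard part of it. Lemma 5 below supplies the statistic $\psi$, a threshold $c$, a gap $\tau$, and the two possible remaining sets $\Omega^-$ and $\Omega^+$. The test lasts only as long as its gap requires.

If $\Omega$ is flat, the challenger is restarted at a parameter $a(\Omega)$ which maximises $|\Omega\cap G(a)|$, and is compared with the incumbent. All these choices are fixed in advance for each $\Omega$.

> **HE Algorithm**
>
> Choose the flatness $\gamma\in(0,1]$, the tolerance $\varepsilon'\in(0,1)$ and the repetition number $\lambda\in\mathbb N$;
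>
> $\Omega:=\Theta$; $\hat\Phi:=\infty$;
>
> **while** $\Omega\ne\emptyset$ **do**
>
> &emsp;**if** $\kappa(\Omega)>\gamma$ **then**
>
> &emsp;&emsp;read $\lambda$ batches of $\lceil64B/\tau^2\rceil$ inputs;
>
> &emsp;&emsp;in each batch, average the values of $\psi$, each rounded to the nearest multiple of $\tau/4$;
>
> &emsp;&emsp;**if** more than half of the averages exceed $c+\tau/2$ **then** $\Omega:=\Omega^+$ **else** $\Omega:=\Omega^-$ **fi**
>
> &emsp;**else**
>
> &emsp;&emsp;$a:=a(\Omega)$;
>
> &emsp;&emsp;read $\lambda\lceil\varepsilon'^{-2}\rceil$ inputs;
>
> &emsp;&emsp;$\Phi:=$ the average of the values $\phi(a,x)$, each rounded to the nearest multiple of $\varepsilon'/2$;
>
> &emsp;&emsp;**if** $\Phi<\hat\Phi$ **then** $\hat a:=a$; $\hat\Phi:=\Phi$ **fi**;
>
> &emsp;&emsp;$\Omega:=\Omega\setminus G(a)$
>
> &emsp;**fi**
>
> **od**;
>
> **return** $\hat a$

The set $\Omega$ is never stored as a list. The possible histories of $\Omega$ form a fixed tree. The algorithm stores its current node, which determines the challenger, and the node at which the incumbent was introduced. It will be shown that the tree has at most $2|\Theta|$ nonempty nodes at each depth. Each of the two members therefore needs little more storage than an element of $\Theta$.

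Elimination by statistical queries, and its implementation in small memory, are known techniques [5], [18]. The additional requirement here is that the data spent on a test be proportional to the fraction of $\Omega$ that it removes.

## IV. CONVERGENCE ANALYSIS

**Assumptions:**

*C1* The inputs are independent with distribution $P_\theta$, where $\theta\in\Theta$ and $|\Theta|=M\ge2$. Put $\ell=\log M$.

*C2* There is $B\ge2$ such that $P_\theta\le B\,P_{\theta'}$ for all $\theta,\theta'\in\Theta$.

*C3* The cost $\phi$ takes values in $[0,1]$.

Assumption *C2* says that the data are noisy. For a fixed distribution of regressors, it holds for binary labels whose probabilities are bounded away from zero, and for bounded regression functions observed in Laplace noise. It excludes noiseless labels and unclipped Gaussian noise. No convexity, smoothness or orthogonality is assumed.

**Theorem 4:** Assume *C1* to *C3*, and let $\beta,\varepsilon'\in(0,1)$. All success probabilities below are required or asserted for every $\theta\in\Theta$.

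*R1.* Suppose $\sigma\in(0,1]$ and $|\Omega\cap G(a(\Omega))|\ge\sigma|\Omega|$ for every flat $\Omega$. Put
$$N=\frac{2000B\ell^5}{\gamma}+\frac{4\ell}{\sigma\varepsilon'^2},\qquad \lambda=\lceil8\ln(2N/\beta)\rceil .$$
Then HE returns an $(\varepsilon+\varepsilon')$-optimal parameter with probability at least $1-\beta$. It uses one pass, at most $\lambda N$ inputs, and at most $2\ell+C\log(\lambda N)$ bits.

*R2.* Suppose some $(p,S,T)$-algorithm returns an $\varepsilon$-optimal parameter with probability at least $2/3$. Then *R1* applies with $\gamma=R^{-200}/T$ and $\sigma=R^{-24}/2$. Thus HE is $(\varepsilon+\varepsilon')$-optimal with probability at least $1-\beta$, using at most
$$T'=R^{C}\,\ell^6\,(T+\varepsilon'^{-2})\log\frac{2}{\beta\varepsilon'}$$
inputs and $2\ell+C\log T'$ bits.

*R3.* Suppose the $P_\theta$ are distinct, and let
$$D=\max_{\Omega\subset\Theta,\ |\Omega|\ge2}\ \frac1{\kappa(\Omega)} .$$
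Every $(p,S,T)$-algorithm which identifies $\theta$ with probability at least $2/3$ has $T\ge D\,R^{-200}$. Conversely, this can be done in one pass with $O(B\ell^5D\log(B\ell D))$ inputs and $\ell+O(\log(B\ell D))$ bits.

For example, let $B$ be fixed and $D\to\infty$. If $S\ge C(\ell+\log D)$ and $pS=o(\log^2D)$, then *R3* shows that the least number of inputs needed for identification is $D^{1+o(1)}$.

We first construct the tests. The two remaining sets must overlap, since a mean can only be estimated approximately. The overlap is made thin enough to keep the tree narrow.

**Lemma 5:** Assume *C1* and *C2*, and let $\kappa(\Omega)>0$. There is a function $\psi$ with $\int\psi^2dP_\Omega=1$ and $|\psi|\le B\kappa(\Omega)^{-1/2}$, and there are numbers $c$, $\tau\in(0,2\sqrt B]$ and $\alpha\in(0,\frac12]$, such that the sets
$$\Omega^-=\{\theta\in\Omega:E_\theta\psi<c+\tau\},\qquad \Omega^+=\{\theta\in\Omega:E_\theta\psi>c\}$$
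are nonempty and satisfy
$$|\Omega^\pm|\le(1-\alpha)|\Omega|,\qquad \alpha\tau^2\ge\frac{\kappa(\Omega)}{24\ell^4}, \tag{4}$$
$$|\Omega^-|^{1+1/\ell}+|\Omega^+|^{1+1/\ell}\le|\Omega|^{1+1/\ell}. \tag{5}$$

*Proof:* Write $\kappa=\kappa(\Omega)$ and let $\mu$ be uniform on $\Omega$. The supremum in Definition 2 is attained at $\psi=\kappa^{-1/2}\langle f(L-1)\rangle$, where $f$ is a leading singular vector with $\langle f^2\rangle=1$. This gives the bound on $|\psi|$. Also $E_\theta\psi^2\le B$, so $|E_\theta\psi|\le\sqrt B$.

Let $c_0$ be a median chosen from among the values $E_\theta\psi$. Changing signs if necessary, we may assume that $\langle(E_\theta\psi-c_0)_+^2\rangle\ge\kappa/2$. Put $g(y)=\mu\{E_\theta\psi>y\}$ and $\delta=1/(3\ell)$. As long as $g(c_i)>0$, define
$$c_{i+1}=\min\{y:g(y)<g(c_i)/(1+\delta)\}.$$
Let $r$ be the first index with $g(c_r)=0$. Since $g(c_0)\le\frac12$, $g(c_{r-1})\ge1/M$ and $1+\delta\ge2^\delta$, we have $r\le3\ell^2$.

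Now $(E_\theta\psi-c_0)_+\le\sum_{i<r}(c_{i+1}-c_i)\mathbf 1\{E_\theta\psi>c_i\}$. By Minkowski's inequality, some $i<r$ satisfies
$$(c_{i+1}-c_i)^2g(c_i)\ge\frac{\kappa}{2r^2}\ge\frac{\kappa}{18\ell^4}.$$
Take $c=c_i$, $\tau=c_{i+1}-c_i$ and $\alpha=\mu\{E_\theta\psi\ge c_{i+1}\}$. The definition of $c_{i+1}$ gives $\alpha\le g(c)\le(1+\delta)\alpha$.

We have $\mu(\Omega^-)=1-\alpha$ and $\mu(\Omega^+)=g(c)\le\frac12$, and (4) follows because $1+\delta\le4/3$. Finally $1+\delta\le2^{1/\ell}$, so
$$\mu(\Omega^-)^{1+1/\ell}+\mu(\Omega^+)^{1+1/\ell}\le1-\alpha+(1+\delta)\alpha\,2^{-1/\ell}\le1. \qquad\blacksquare$$

*Proof of Theorem 4:*

*R1.* By (4) and $\tau^2\le4B$, a batch has length at most
$$68B/\tau^2\le2000B\ell^4\alpha/\gamma .$$
Each test reduces $\ln|\Omega|$ by at least $\alpha$, so the values of $\alpha$ along any path sum to at most $\ell$. There are at most $1+\sigma^{-1}\ln M\le2\ell/\sigma$ restarts. Hence every path uses at most $\lambda N$ inputs and has at most $N$ steps.

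A test can remove the true $\theta$ from $\Omega$ only if $E_\theta\psi\le c$ or $E_\theta\psi\ge c+\tau$. In either case, Chebyshev's inequality shows that a batch votes wrongly with probability at most $1/4$. By Hoeffding's inequality the test errs with probability at most $e^{-\lambda/8}$. The same inequality shows that each estimate $\Phi$ is within $\varepsilon'/2$ of $J_\theta(a)$, except with probability $2e^{-\lambda/8}$.

With probability at least $1-\beta$ none of these errors occurs. Then $\theta$ leaves $\Omega$ at a restart, so some challenger is $\varepsilon$-optimal. The cost of the final incumbent exceeds the cost of that challenger by at most $\varepsilon'$.

A restart node has one child, whose set is smaller. Together with (5), this shows that $\sum|\Omega|^{1+1/\ell}$, taken over the nodes at any one depth, is at most $M^{1+1/\ell}=2M$. A nonempty node can therefore be named with $\ell+\log N+O(1)$ bits. In the rounding units, every running sum is an integer bounded by a fixed power of $\lambda N$. The same holds for the counters, and the memory bound follows.

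*R2.* Let $\Omega$ be flat. Apply Theorem 3 to the given algorithm, with $\mu$ uniform on $\Omega$ and $P=P_\Omega$. Assumption *A1* follows from *C2*, and *A2* from (3). We obtain
$$\tfrac23\le R^{24}\sup_a\mu(G(a))+\tfrac16,$$
which is the hypothesis of *R1* with $\sigma=R^{-24}/2$. By (2), $N\le R^{C}\ell^5(T+\varepsilon'^{-2})$ and $\lambda\le R^C\ell\log(2/(\beta\varepsilon'))$.

*R3.* For the upper bound, run the tests of HE with $\gamma=1/(2D)$, so that only singletons are flat. Stop at the first singleton. The estimates in *R1* apply, and no incumbent has to be stored.

For the lower bound, let $\Omega$ attain $D$, and suppose that $\kappa(\Omega)\le R^{-200}/T$. Theorem 3 with $G(\theta)=\{\theta\}$ gives $|\Omega|\le2R^{24}$. Choose distinct $\theta,\theta'\in\Omega$ and put $\psi=L_\theta-L_{\theta'}$, with densities and norms taken relative to $P_\Omega$. Since $E_\theta\psi-E_{\theta'}\psi=\|\psi\|_2^2$, Definition 2 gives
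$$\|\psi\|_2^2\le2|\Omega|\kappa(\Omega).$$
As $L_{\theta'}\ge1/B$, the $\chi^2$ divergence of $P_\theta$ from $P_{\theta'}$ is at most $2B|\Omega|\kappa(\Omega)$. So is the relative entropy in natural units.

The two laws of $T$ inputs are at total variation distance at least $1/3$. Pinsker's inequality now gives
$$T\kappa(\Omega)\ge\frac1{9B|\Omega|}\ge\frac1{18R^{25}}>R^{-200},$$
a contradiction. $\blacksquare$

## V. SIMPLIFIED ANALYSIS OF THE MEMORY BOUND

In this section we prove the basic estimate behind Theorem 3 and describe its use in a simplified case. The use of high moments, together with the removal of paths on which too much has been learned, goes back to Raz [15] and Garg, Raz and Tal [6].

Assume *A1* and (3). Let $k\ge2$ be real, and put
$$\rho=1-1/k,\qquad \eta=kB^k\kappa .$$
Expectations $E$ and norms in this section refer to $P$.

**Lemma 6:** If $0\le f\le1$ then $\|\langle fL\rangle\|_k\le\langle f\rangle+\eta$.

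*Proof:* We may assume $\langle f\rangle>0$. The variable $Z=\langle fL\rangle/\langle f\rangle$ lies in $[0,B]$ and has mean one. By (3) its variance is at most $\kappa/\langle f\rangle$. Taylor's theorem gives $EZ^k\le1+k^2B^k\kappa/\langle f\rangle$. Now use $(1+y)^{1/k}\le1+y/k$. $\blacksquare$

Consider any recursion $V_t=F_t(V_{t-1},x_t)$ on a finite set. Let $\pi_{s,t}(u,v)$ be its transition probabilities when the inputs are drawn from $P$.

**Lemma 7:** Fix a state $u$ and times $s\le s'$. Suppose that, on $[s,s']$, the functions $q_t$ and $h_t\ge0$ satisfy
$$0\le q_t(\theta,z)\le K\pi_{s,t}(u,z),\qquad q_{t+1}(\theta,z')\le\sum_zq_t(\theta,z)\,P_\theta\{F_{t+1}(z,x)=z'\},$$
$$h_t(z)=E\,h_{t+1}(F_{t+1}(z,x)).$$
Let $Y_t(\theta)=\sum_zq_t(\theta,z)h_t(z)^\rho$. Then for $s\le r\le r'\le s'$,
$$\langle(Y_{r'}-Y_r)_+\rangle\le(r'-r)K\eta\,h_s(u)^\rho .$$

*Proof:* It suffices to treat one step. Let $\chi(\theta)$ be the indicator of $Y_{t+1}(\theta)>Y_t(\theta)$. By Hölder's inequality and then Lemma 6,
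$$\begin{aligned}
\langle\chi Y_{t+1}\rangle
&\le\sum_zE\Big[\langle\chi\,q_t(\cdot,z)L(x)\rangle\;h_{t+1}(F_{t+1}(z,x))^\rho\Big]\\
&\le\sum_z\big\|\langle\chi\,q_t(\cdot,z)L\rangle\big\|_k\,h_t(z)^\rho\\
&\le\langle\chi Y_t\rangle+K\eta\sum_z\pi_{s,t}(u,z)h_t(z)^\rho .
\end{aligned}$$
By Jensen's inequality the last sum is at most $h_s(u)^\rho$. $\blacksquare$

The rest of this section is motivation and is not used in the proof. Suppose that there is one pass, and that the likelihood ratio of the memory state is known never to exceed $K$. Let $q_t(\theta,\cdot)$ be the law of the state under $\mathbb P_\theta$, and take $h_t=\pi_{t,T}(\cdot,v)$. Lemma 7 then bounds the likelihood ratio of the final state $v$ by $\pi_{0,T}(u,v)^{-1/k}$, up to a relative error of $TK\eta$ on average. For a typical state this bound is at most about $2^{S/k}$. Balancing it against the factor $B^k$ in $\eta$ gives the exponent $\sqrt{S\log B}$.

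The bound $K$ has to be enforced by discarding paths. Paying the above error at each time would give a total proportional to $T^2\kappa$, and lose half of the exponent. In the appendix it is shown that the exceptional values of $\theta$ change slowly with time, so that the total remains proportional to $T\kappa$. With several passes, the memory also depends on inputs later in the sequence. Likelihood ratios are then controlled backwards in time as well.

## VI. COMPARISON WITH RANDOM RESTARTS

Both examples in this section use the following observation. Suppose $dP_\theta/dP_0=1+\psi_\theta\ge\frac12$, where the $\psi_\theta$ are orthogonal in $L^2(P_0)$ and have squared norm $\nu$. Since $P_0\le2P_\Theta$, Bessel's inequality gives
$$\kappa(\Theta)\le2\nu/M. \tag{6}$$

The first example is a one dimensional problem with quadratic cost. Let $\Theta=\{1,\dots,M\}$ and $x=(\xi,y)$, where $\xi$ is uniform on $[0,1]$, $y\in\{-1,1\}$, and
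$$E_\theta[y\mid\xi]=\tfrac12\cos2\pi\theta\xi .$$
Then *C2* holds with $B=3$. Take $A=[1,M]$ and $\phi(a,x)=\frac49(y-\frac12\cos2\pi a\xi)^2$.

A congregation of two, restarted at random integers, solves this problem with $O(M\log M)$ inputs. It makes $O(M)$ restarts and compares costs on $O(\log M)$ inputs each time.

**Lemma 8:** There are constants $c_1,C>0$ such that the following hold for large $M$ and $C\log M\le S\le\log^2M$.

1. If $\varepsilon<1/36$, every $(p,S,T)$-algorithm which is $\varepsilon$-optimal with probability at least $2/3$ for every $\theta$ has $T\ge M\,2^{-C\sqrt{pS}}$.
2. Some $(1,S,T)$-algorithm with $T\le M\,2^{-c_1\sqrt S}$ finds the global minimiser with probability at least $2/3$ for every $\theta$.

*Proof:* The excess cost of $a$ is $\frac19\|\cos2\pi a\xi-\cos2\pi\theta\xi\|_2^2$, and cosines with distinct frequencies in $\Theta$ are at distance one. An excess cost below $1/36$ therefore determines $\theta$. By (6) with $\nu=1/8$, we have $D\ge4M$. If $T\le M$ then $R=2^{O(\sqrt{pS})}$, so the first statement follows from *R3*.

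For the second, divide $\Theta$ into bands of at most $2^g$ consecutive frequencies, and examine the bands in turn. For the band beginning at $a_0$, store $O(g)$ triples $(y,\xi,a_0\xi\bmod1)$, with the real numbers kept to $g+10$ binary places. These determine $y\cos2\pi a\xi$ to within $1/32$ for every integer $a$ in the band.

This statistic has mean $1/4$ if $a=\theta$ and mean zero otherwise. By Hoeffding's inequality, in the band containing $\theta$ the largest empirical mean occurs at $\theta$ with probability at least $9/10$. Check the winner of each band on $O(\log M)$ fresh inputs, with error probability at most $1/(10M)$, and stop at the first one accepted.

The procedure uses $O(g^2+\log M)$ bits and $O(M2^{-g}\log M)$ inputs. Take $g$ to be the integer part of a small multiple of $\sqrt S$. $\blacksquare$

The search by bands is the analogue of guessing some coordinates of a parity and solving for the rest [11]. Lemma 8 shows that the storage of $o(\log M)$ members, each of $O(\log M)$ bits, can improve on random restarts in one pass by only a factor $M^{o(1)}$.

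The second example concerns the dependence on $B$. Let $q\ge64$ be a prime power and $\Theta=A=\mathbb F_q^m$. Let $\xi$ be uniform on $\mathbb F_q^m$. With probability $1/2$ let $y=\theta\cdot\xi$, and otherwise let $y$ be uniform on $\mathbb F_q$. Take $\phi(a,x)=\mathbf 1\{y\ne a\cdot\xi\}$. Here $B=q+1$ and $M=q^m$.

**Lemma 9:** The minimiser in this problem can be found with probability at least $2/3$ in one pass, with $T=60m$ and $S=O(m^2\log q)$. For every $C'$ and all sufficiently large $m$, uniformly in $q$, the following holds. A one pass algorithm using $T'$ inputs and at most $C'(\log M+\log T')$ bits, which is $\frac14$-optimal with probability at least $2/3$ for every $\theta$, has $T'\ge\sqrt M$.

*Proof:* Store all $T$ inputs. The true parameter satisfies at least a third of the equations $y=a\cdot\xi$, except with probability $e^{-T/18}$. Any other parameter does so with probability at most $2^Tq^{-T/3}\le q^{-T/6}$. A union bound gives the first statement.

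Only $\theta$ itself is $\frac14$-optimal. Relative to the uniform distribution, the functions $\psi_\theta=\frac12(q\mathbf 1\{y=\theta\cdot\xi\}-1)$ are orthogonal, with $\nu=(q-1)/4$. Hence $D\ge q^{m-1}$ by (6). If $T'\le M$, the small memory algorithm has $R=q^{O(\sqrt m)}$, and *R3* gives $T'\ge q^{m-1-O(\sqrt m)}$. $\blacksquare$

The first algorithm in Lemma 9 has $R=M^{O(1)}$, while $T\ell^6=M^{o(1)}$. Thus the factor $R^C$ in *R2* cannot be replaced by $R^{o(1)}$, whether $B$ is fixed or growing, for any one pass scheme with the memory bound of *R2*.

Theorem 3 itself needs only the one sided bound *A1*. For noiseless parity learning in $m$ variables it applies with $B=2$ and $\kappa=2^{-m}$. Since identification requires $S\ge m-1$, it gives $T\ge2^{m-O(\sqrt{pS})}$ for any number of passes.

## VII. CONCLUSIONS

For a finite family of distributions with bounded likelihood ratios, two members and a running average come close to the data efficiency of every algorithm with moderate memory, even one which may reread the data. The gap is exponential in the square root of the memory, and examples show that a gap of this form occurs. For identification, the amount of data required is governed by the maximal correlation between the unknown distribution and a single input.

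Several questions remain. The HE algorithm is not computationally efficient in general, and we have not shown that gradient descent can reproduce its tests. The inputs have been assumed independent, whereas [1] and [2] allow deterministic sequences. The constants in the exponents are large, and we have not shown that the dependence on $p$ is optimal under *C2*.

## APPENDIX

### I. COMPLETE ANALYSIS

In proving Theorem 3 we may fix the random seed. Append ignored inputs so that the sequence has length $\bar T=2^d\le2T$, with $d\ge1$. The quantities $n$ and $R$ keep their original values, so $p\le n$ and $d+1\le n$. Put
$$k=60\sqrt{n/\log B},\qquad H=R^6,\qquad K=R^{12}.$$
By (1) and (2),
$$B^k=R^{60},\qquad R^k=2^{60n},\qquad \eta\le R^{67}\kappa . \tag{7}$$
Write $\mathbb P$ and $\mathbb E$ for probability and expectation when the inputs are drawn from $P$. Events of $\mathbb P$-probability zero can be ignored, since $\mathbb P_\theta\ll\mathbb P$.

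**Records.** Define the *record* of pass $j$ at time $t$ by
$$V^j_t=(m^1_0,\dots,m^j_0;\ m^1_t,\dots,m^j_t).$$
It takes at most $2^{2n}$ values, and it determines $V^i_t$ for $i<j$. It obeys a recursion driven by $x_t$, in which the first $j$ entries stay fixed. A *free run* is a solution of this recursion from an arbitrary value at an arbitrary time. Let $\pi_{s,t}$ denote the transition probabilities of free runs under $P$. The superscript $j$ is omitted when the pass is fixed.

Let $0=t_0\le\dots\le t_m\le\bar T$, and let $v_0=(b_1,\dots,b_j;\,b_1,\dots,b_j)$ with $b_1=m^1_0$. The event that the actual records satisfy $V_{t_i}=v_i$ for $0\le i\le m$ is the intersection of the following events.

- For $1\le i\le m$, the free run from $v_{i-1}$ at time $t_{i-1}$ reaches $v_i$ at time $t_i$.
- If $j>1$, the free run of pass $j-1$ from the record determined by $v_m$ at time $t_m$ ends at $(b_1,\dots,b_{j-1};\,b_2,\dots,b_j)$.

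Indeed, by induction on the passes, these conditions ensure that each $b_i$ is the actual initial memory of pass $i$. The listed events depend on disjoint sets of inputs, so they are independent.

It follows that under $\mathbb P$ the actual records form a Markov chain, and for $s\le r\le t$,
$$\mathbb P\{V_s=u,V_t=v\}\le\pi_{s,t}(u,v), \tag{8}$$
$$\mathbb P\{V_r=z\mid V_s=u,V_t=v\}=\frac{\pi_{s,r}(u,z)\,\pi_{r,t}(z,v)}{\pi_{s,t}(u,v)}. \tag{9}$$

**Checks.** A *dyadic interval* is an interval $[i2^h,(i+1)2^h]\subset[0,\bar T]$, with integers $i,h\ge0$. In each pass, attach a *forward check* to every initial segment of a dyadic interval, and a *backward check* to every final segment. Segments have integer endpoints and positive length.

Order the checks by pass. Within a pass, the forward checks come first, in increasing order of right endpoint. The backward checks follow, in decreasing order of left endpoint. Ties are broken by taking the shorter interval first.

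The checks are defined recursively in this order. Let $e$ be a check of pass $j$ on $[s,t]$. Its *weight* $w_e(\theta;u,v)$ is the $\mathbb P_\theta$-probability that the free run from $u$ at time $s$ reaches $v$ at time $t$, and satisfies every earlier check whose interval lies in $[s,t]$. A run *satisfies* $e$, for the given $\theta$, if
$$w_e(\theta;V_s,V_t)\le H\,\pi_{s,t}(V_s,V_t).$$
Otherwise it *fails* $e$. The failure is *rare* if $\pi_{s,t}(V_s,V_t)<R^{-k}$, and *regular* otherwise. The checks are used only in the analysis.

**Lemma 10:** Every check $e$ on $[s,t]$ has $w_e\le K\pi_{s,t}$.

Moreover, let $0=t_0\le\dots\le t_m\le\bar T$, and let each nondegenerate interval $[t_{i-1},t_i]$ carry a check $e_i$ of pass $j$. Let $\mathcal G$ be the event that the actual run satisfies all checks of earlier passes, and every check preceding some $e_i$. Then
$$\mathbb P_\theta\{\mathcal G,\ V_{t_i}=v_i\ \forall i\}\le K^{m+1}\,\mathbb P\{V_{t_i}=v_i\ \forall i\}. \tag{10}$$

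*Proof:* If $t-s=1$ then $w_e\le B\pi_{s,t}$ by *A1*. Otherwise, suppose $e$ is a forward check. A run counted in $w_e$ satisfies the forward check on $[s,t-1]$ and is counted in its weight. Summing over the state at time $t-1$, and using *A1* for the last step, gives $w_e\le HB\pi_{s,t}\le K\pi_{s,t}$. For a backward check, use the first step and the backward check on $[s+1,t]$.

For (10), use the decomposition into independent events given above. On $\mathcal G$, the free run on $[t_{i-1},t_i]$ is counted in $w_{e_i}$. If $j>1$ and $t_m<\bar T$, the last free run is counted in the weight of the backward check of pass $j-1$ on $[t_m,\bar T]$. Each of these weights is at most $K$ times the corresponding probability under $\mathbb P$. Degenerate intervals contribute the same factor to both sides. $\blacksquare$

The next two lemmas show that a regular failure forces a slowly varying process to be large. Let $I$ be a dyadic interval, of length $|I|$. Call a sequence of nonnegative random functions $U_t(\theta)$ *$I$-small* if
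$$\mathbb E\langle U_t^2\rangle\le K^5|I|\eta,\qquad \sum_i\mathbb E\langle(U_{t_{i+1}}-U_{t_i})^2\rangle\le K^5|I|\eta \tag{11}$$
for every time $t$, and every increasing sequence of times, in its domain.

**Lemma 11:** Fix a pass and a dyadic interval $Q=[s,s']$. For each dyadic $I=[r,r']\subset Q$ there is an $I$-small sequence $U^I_t$, $r'\le t\le s'$, where $U^I_t$ depends only on $(\theta,V_s,V_t)$. If the forward check on $[s,t]\subset Q$ has a regular failure, then $U^I_t>1$ for some $I\subset[s,t]$.

*Proof:* Write $u=V_s$. For $r>s$, let $q_r(\theta,z)$ be the weight from $u$ to $z$ of the forward check on $[s,r]$. Let $q_s(\theta,z)=\mathbf 1\{z=u\}$. These functions satisfy the hypotheses of Lemma 7, by Lemma 10 and the ordering of the checks.

For $s\le r\le t\le s'$, and states $z$ with $\pi_{s,r}(u,z)>0$, put
$$h_{r,t}(z)=\frac{\pi_{r,t}(z,V_t)}{\pi_{s,t}(u,V_t)},$$
$$Y_{r,t}(\theta)=\sum_zq_r(\theta,z)h_{r,t}(z)^\rho,\qquad \bar Y_{r,t}=\sum_z\pi_{s,r}(u,z)h_{r,t}(z)^\rho .$$
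Then $0\le Y_{r,t}\le K\bar Y_{r,t}\le K$, by Jensen's inequality. For $I=[r,r']$ define
$$Z_t=Y_{r',t}-Y_{r,t},\qquad U_t=U^I_t=(Z_t)_+ .$$
Lemma 7 gives, for every value of $(V_s,V_t)$,
$$U_t\le K,\qquad\langle U_t\rangle\le K|I|\eta. \tag{12}$$
This proves the first part of (11).

Let $r'\le c<c'\le s'$. By (9), for every time $i\in[s,c]$,
$$\mathbb E[h_{i,c}(z)\mid V_s,V_{c'}]=h_{i,c'}(z).$$
By concavity, $\Delta_i(z):=h_{i,c'}(z)^\rho-\mathbb E[h_{i,c}(z)^\rho\mid V_s,V_{c'}]$ is nonnegative. Consequently
$$\begin{aligned}
\mathbb E[Z_{c'}-Z_c\mid V_s,V_{c'}]
&=\sum_zq_{r'}(\theta,z)\Delta_{r'}(z)-\sum_zq_r(\theta,z)\Delta_r(z)\\
&\le K\,\mathbb E[\bar Y_{r',c'}-\bar Y_{r',c}\mid V_s,V_{c'}].
\end{aligned}$$
The last expression is nonnegative and does not depend on $\theta$.

Since $Z_c\le U_c$ and $U_{c'}Z_{c'}=U_{c'}^2$,
$$(U_{c'}-U_c)^2\le U_c^2-U_{c'}^2+2U_{c'}(Z_{c'}-Z_c).$$
Take expectations, average over $\theta$, and use (12). This gives
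$$\mathbb E\langle(U_{c'}-U_c)^2\rangle\le\mathbb E\langle U_c^2\rangle-\mathbb E\langle U_{c'}^2\rangle+2K^2|I|\eta\,\big(\mathbb E\bar Y_{r',c'}-\mathbb E\bar Y_{r',c}\big).$$
Along an increasing sequence of times the right side telescopes to at most $3K^2|I|\eta$. Hence $U^I$ is $I$-small.

Finally $Y_{s,t}=1$, whereas at a regular failure on $[s,t]$,
$$Y_{t,t}=\frac{q_t(\theta,V_t)}{\pi_{s,t}(u,V_t)}\;\pi_{s,t}(u,V_t)^{1/k}>\frac HR\ge d+1 .$$
The binary expansion of $t-s$ divides $[s,t]$ into at most $d$ dyadic intervals. The increments of $Y_{\cdot,t}$ over them sum to more than $d$, so one of the increments exceeds one. $\blacksquare$

**Lemma 12:** Fix a pass and a dyadic interval $Q=[s,s']$. For each dyadic $I=[r,r']\subset Q$ there is an $I$-small sequence $U^I_t$, $s\le t\le r$, where $U^I_t$ depends only on $(\theta,V_t,V_{s'})$. If the backward check on $[t,s']\subset Q$ has a regular failure, then $U^I_t>1$ for some $I\subset[t,s']$.

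*Proof:* Write $v=V_{s'}$ and $h_t(z)=\pi_{t,s'}(z,v)$. Let $w_I$ be the weight of the forward check on $I$, and put
$$\zeta_I(\theta,z)=\Big(\sum_{z'}w_I(\theta;z,z')h_{r'}(z')^\rho-h_r(z)^\rho\Big)_+ .$$
Apply Lemma 7 to the weights of the forward checks on the initial segments of $I$. Together with Lemma 10 and Jensen's inequality, this gives
$$\zeta_I(\theta,z)\le Kh_r(z)^\rho,\qquad\langle\zeta_I(\cdot,z)\rangle\le K|I|\eta\,h_r(z)^\rho. \tag{13}$$

Define
$$U^I_t=\mathbb E\left[\frac{K\zeta_I(\theta,V_r)}{h_r(V_r)}\ \middle|\ V_t,V_{s'}\right].$$
By the Markov property, this is a martingale for the filtration generated by $V_0,\dots,V_t$ and $V_{s'}$. By (8), $\mathbb E\,h_r(V_r)^{-1}\le2^{4n}$. Hence (13), Jensen's inequality and (7) give
$$\mathbb E\langle(U^I_r)^2\rangle\le K^4|I|\eta\;\mathbb E\,h_r(V_r)^{-2/k}\le K^4|I|\eta\,2^{8n/k}\le K^5|I|\eta .$$
Orthogonality of martingale increments now gives both parts of (11).

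Use the binary expansion of $s'-t$ to divide $[t,s']$ into dyadic intervals $I_i=[t_i,t_{i+1}]$, $0\le i<m\le d$, of strictly increasing lengths. For $0<i<m$, the time $t_i$ is a positive multiple of $|I_i|$, and $t_i-t<|I_i|$. Thus each $[t,t_i]$, $1\le i\le m$, carries a backward check. Let $g_i(\theta,z)$ be its weight from $u=V_t$ to $z$, and let $g_0(\theta,z)=\mathbf 1\{z=u\}$.

Lemma 10 gives $g_i\le K\pi_{t,t_i}(u,\cdot)$, and the ordering of the checks gives
$$g_{i+1}(\theta,z')\le\sum_zg_i(\theta,z)\,w_{I_i}(\theta;z,z').$$
Therefore
$$\sum_zg_{i+1}(\theta,z)h_{t_{i+1}}(z)^\rho\le\sum_zg_i(\theta,z)h_{t_i}(z)^\rho+K\sum_z\pi_{t,t_i}(u,z)\,\zeta_{I_i}(\theta,z).$$
Sum over $i$ and divide by $h_t(u)$. States with $h_{t_i}(z)=0$ contribute nothing, by (13). Using (9), we obtain
$$\frac{g_m(\theta,v)}{\pi_{t,s'}(u,v)}\le\pi_{t,s'}(u,v)^{-1/k}+\sum_{i<m}U^{I_i}_t .$$
At a regular failure the left side exceeds $H$, and the first term on the right is at most $R$. Since $H-R\ge d$, some $U^{I_i}_t$ exceeds one. $\blacksquare$

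*Proof of Theorem 3:* We bound the probability, averaged over $\theta$, that the actual run fails some check. Consider the first check that it fails.

*Rare failures.* For a check on $[s,t]$, (7) and (8) show that
$$\mathbb P\{\pi_{s,t}(V_s,V_t)<R^{-k}\}\le2^{4n}2^{-60n}.$$
Apply (10) to this check and the forward check on $[0,s]$. The probability that this check is the first to fail, and that the failure is rare, is at most $K^32^{-56n}\le2^{-20n}$. There are at most $2p(d+1)\bar T\le2^{4n}$ checks. Rare failures therefore contribute at most $2^{-16n}<1/24$.

*Regular failures.* We use the dyadic chaining argument of Rademacher and Menshov, which needs only the comparison (10) at a bounded number of times. Fix a pass, dyadic intervals $I=[r,r']\subset Q=[s,s']$, and a direction. Let $U=U^I$ be given by Lemma 11 or Lemma 12. Let $\mathcal F$ be the event that, for some $t$, the first failed check is the one on $[s,t]$ (forward) or $[t,s']$ (backward), and $U_t>1$.

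In the forward case, divide $[r',t]$ into at most $2d$ dyadic intervals $[c,c']$. On $\mathcal F$, the Cauchy–Schwarz inequality gives
$$1<(2d+1)\Big(U_{r'}^2+\sum_{[c,c']}(U_{c'}-U_c)^2\Big). \tag{14}$$
None of the forward checks on $[0,s]$, $[s,c]$ and $[c,c']$ comes after the failed check. Hence the event $\mathcal G$ of Lemma 10 for these three checks has occurred. This event does not depend on $t$, and its indicator may be attached to the corresponding term of (14). For the term $U_{r'}^2$, use the checks on $[0,s]$ and $[s,r']$.

After attaching the indicators, extend the sum to all dyadic intervals in $[r',s']$. Those of any one length are consecutive, and there are at most $d+1$ lengths. By (10) and (11),
$$\langle\mathbb P_\theta(\mathcal F)\rangle\le(2d+1)(d+2)\,K^4\cdot K^5|I|\eta\le4n^2K^9|I|\eta. \tag{15}$$

In the backward case, divide $[t,r]$ into dyadic intervals and replace $U_{r'}$ by $U_r$ in (14). For the term belonging to $[c,c']$, use the forward checks on $[0,c]$ and $[c,c']$ and the backward check on $[c',s']$. For $U_r^2$, use the forward check on $[0,r]$ and the backward check on $[r,s']$. Again none of these comes after the failed check, so (15) holds.

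By Lemmas 11 and 12, the events $\mathcal F$ cover all regular first failures. The sum of $|I|$ over all passes, directions and pairs $I\subset Q$ is at most $2p(d+1)^2\bar T\le4n^3T$. By (2), (7) and *A2*, regular failures contribute at most
$$16n^5K^9T\eta\le R^{189}\,T\kappa\le R^{-11}<\tfrac18 .$$

Thus some check fails with average probability less than $1/6$. On the event that every check is satisfied, apply (10) to the forward check of pass $p$ on $[0,\bar T]$. The output $\hat a$ is a function of $V^p_{\bar T}$, so
$$\big\langle\mathbb P_\theta\{\theta\in G(\hat a)\}\big\rangle\le\tfrac16+K^2\,\mathbb E\,\mu(G(\hat a))\le\tfrac16+R^{24}\sup_a\mu(G(a)). \qquad\blacksquare$$
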